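\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^{\star}}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Non-Vanishing Initial Gradient Suffices for Learning\\ Two-Layer ReLU Networks beyond NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which two-layer ReLU networks can be learned by gradient methods from Gaussian inputs in $\R^d$. Fix the hidden directions and output signs of a target with $\mathrm{poly}(d)$ neurons. Let $\gamma$ be the smallest size of the gradient at random initialization over all choices of the output magnitudes. We show that layer-wise gradient descent with warm restarts reaches any inverse-polynomial loss with $(d/\gamma)^{O(\log d)}$ neurons, samples and steps. No orthogonality, rank or separation is assumed. In particular, it learns \emph{every} network with nonnegative output weights in quasi-polynomial time, to an accuracy for which kernel methods need $\exp(d^{1/3})$ samples. Conversely, when $\gamma$ is super-polynomially small and neurons of opposite sign do not nearly coincide, every correlational method has cost $\gamma^{-\Omega(1)}$. We match this bound with a non-gradient algorithm that runs in time $\mathrm{poly}(d/\gamma)$.
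\end{abstract}

\section{Introduction}

A wide network trained from a large initialization behaves like a kernel method with the Neural Tangent Kernel (NTK) \citep{jacot}. In high dimension such methods fit little more than a low-degree polynomial \citep{gmmm}. \citet{lmz} proved that gradient descent can do better. Their target is a nonnegative sum of $d$ absolute-value neurons with orthonormal weights and comparable coefficients, and they improve on the kernel loss by a small power of $d$. They asked about ReLU targets and about weights that are not orthonormal.

Some restriction on the target is unavoidable. Positive and negative neurons can cancel so well that the gradient at a random initialization is super-polynomially small \citep{goel,dkkz}. The known guarantees for gradient training stay far from this obstruction: they need nearly orthogonal neurons, few neurons, or a warm start. This leaves a basic question. Is a vanishing initial gradient the only obstruction, or do overcompleteness, ill-conditioning and clusters of neurons create others?

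We show that it is the only one, up to quasi-polynomial factors, for training procedures that may restart. Roughly, if random features can \emph{detect} every reweighting of the target, then feature learning can \emph{learn} the target to any inverse-polynomial accuracy.

\subsection{Setup and Main Result}

The input is $x\sim\mathcal N(0,I_d)$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2$ of this measure. Let $\Sp$ be the unit sphere of $\R^d$. Write $\sigma_u(x)=\max(u\cdot x,0)$, and let $\phi_u(x)=|u\cdot x|/2$ be its even part. The target is
\[
\fs(x)=\sum_{i=1}^k a_i\sigma_{w_i}(x)+w_0\cdot x,\qquad w_1,\dots,w_k\in\Sp,\quad \sum_i|a_i|\le1,\quad |w_0|\le1 .
\]
The linear term allows absolute-value neurons. Let $s_i\in\{\pm1\}$ satisfy $s_ia_i\ge0$. We observe $N$ i.i.d.\ pairs $(x_j,y_j)$, where $y_j$ is $\fs(x_j)$ plus independent noise of mean zero and variance at most one. The empirical loss is $\hL(f)=\frac1{2N}\sum_j(f(x_j)-y_j)^2$.

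If a network has zero output, the population gradient for the output weight of a neuron $u$ is $-\ip{\fs}{\sigma_u}$. Our complexity measure is the size of this gradient at a random $u$, for the worst output magnitudes and with the linear part removed.

\begin{definition}[Margin]
The margin of $(w_i,s_i)_{i\le k}$ is
\[
\gamma^\star=\min_{\pi}\Big(\E_{u\sim\Sp}\Big\langle\sum_i\pi_is_i\phi_{w_i},\sigma_u\Big\rangle^2\Big)^{1/2},
\]
where $\pi$ ranges over probability vectors on $\{1,\dots,k\}$.
\end{definition}

The following examples are verified in Section~\ref{sec:prelim}.
\begin{enumerate}
\item If all signs agree, then $\gamma^\star\ge1/(2\pi)$, whatever the directions.
\item If the matrix with columns $w_i^{\otimes j}$ has least singular value $\varsigma$, then $\gamma^\star=\Omega_j(\varsigma^2d^{-2j})$. This covers arbitrary signs, both for linearly independent directions with polynomial condition number and for any polynomial number of random directions.
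\item If neurons of opposite sign satisfy $|w_i\cdot w_j|\le1-\Delta$ for a constant $\Delta>0$, and $k\le\mathrm{poly}(d)$, then $\gamma^\star\ge d^{-O(\log(2k)/\Delta)}$.
\end{enumerate}

Throughout, $B$ is an arbitrary constant, $d$ is large in terms of $B$, and
\[
\eps\in(0,1),\qquad k/\eps\le d^B,\qquad \exp(-d^{1/4})\le\gamma\le1/2 .
\]

\paragraph{Algorithm.} Each epoch trains the output layer of a wide network and then takes one large gradient step on its hidden layer. The next epoch restarts around one of the trained neurons. At the end we train an output layer on the restart centers.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Layer-wise gradient descent with warm restarts}

\smallskip
Parameters: a degree $L$ and a width $m$. Start from any $c_0\in\Sp$.

\smallskip
\emph{Stage 1.} For $t=1,\dots,m$:
\begin{enumerate}
\item[(a)] Draw $\theta$ uniformly from $(0,\pi/2]$ and $\lambda$ uniformly from $\{2^{-j}:0\le j\le\lceil2L\log_2d\rceil\}$. Draw independent uniform unit vectors $v_1,\dots,v_m\perp c_{t-1}$. Set
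\[ f=\frac1m\sum_jb_j\sigma_{u_j},\qquad u_j=c_{t-1}\cos\theta+v_j\sin\theta,\qquad b=0 .\]
\item[(b)] Take $m$ gradient steps of size $m/2$ in $b$ on $\hL(f)+\frac{\lambda}{2m}|b|^2$.
\item[(c)] Replace each $v_j$ by the unit vector along $v_j-m^2\nabla_{v_j}\hL(f)$, using the gradient on the unit sphere of $c_{t-1}^\perp$. Let $c_t$ be the updated $u_1$.
\end{enumerate}
\emph{Stage 2.} Let $f=\sum_jb_j\sigma_{u_j}$, where the $u_j$ are $c_0,\dots,c_m,\pm e_1,\dots,\pm e_d$. From $b=0$, take $m^2$ gradient steps of size $1/(2m)$ on $\hL(f)+\frac{\eps}{40}|b|^2$. Return $f$.
\end{minipage}}
\end{center}

\begin{theorem}[Main result]\label{thm:main}
There are constants $C_0,C_1$, depending only on $B$, such that the following holds. Let $L=2\lceil C_0\log(d/\gamma)\rceil$, $m=d^{C_1L}$ and $N\ge m^4$. For every target with $\gamma^\star\ge\gamma$, with probability at least $1-1/d$, Algorithm~1 returns a network with $\|f-\fs\|^2\le\eps$. For $N=m^4$ the total cost is $(d/\gamma)^{O(\log d)}$.
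\end{theorem}

By Example 1, gradient training learns every network with nonnegative output weights in time $(dk/\eps)^{O(\log(dk/\eps))}$. If $d$ is too small for the theorem, we first append independent Gaussian coordinates to the input. By Example 2, full-rank and randomly overcomplete targets with arbitrary output weights also take quasi-polynomial time.

The proof shows that one epoch halves the angle between the center and any prescribed target neuron of non-negligible weight, with probability $e^{-O(L)}$. A random guess would have probability $e^{-\Omega(d)}$. There are three steps.
\begin{itemize}
\item The margin forces the initial gradient to carry a signal of degree about $L$ that points at the prescribed neuron. This holds around every center and at every relevant distance.
\item Training the output layer damps the lower degrees, which would otherwise hide that signal. This is the role of over-parametrization.
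\item Once they are damped, the hidden-layer gradient points at the prescribed neuron for an $e^{-O(L)}$ fraction of the learner's neurons.
\end{itemize}

The dependence on the margin is necessary. A \emph{correlational query} with tolerance $\tau$ names a function $h$ with $\|h\|\le1$ and receives $\ip{\fs}{h}\pm\tau$. For any differentiable model, the gradient of the population squared loss depends on the target only through such inner products.

\begin{theorem}[Lower bounds]\label{thm:lb}
Let $O$ be a uniformly random orthogonal matrix.
\begin{enumerate}
\item[(a)] Suppose $\gamma^\star\le\gamma$, and $|w_i\cdot w_j|\le1-\Delta$ whenever $s_i\ne s_j$, where $0<\Delta\le1$. There are a target with these directions and signs, and $\eps_0=\Omega(\Delta^3/(k\log^3(2k)))$, such that any algorithm making $q$ correlational queries learns $\fs\circ O$ to loss $\eps_0$ with probability at most $d\gamma^2(q/\tau^2+1/\eps_0)$.
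\item[(b)] Suppose $a_i\ge0$ and $\sum_ia_i=1$. Any kernel method with at most $\exp(d^{1/3})$ samples or features has expected loss $\Omega(1/(kd))$ on $\fs\circ O$.
\end{enumerate}
\end{theorem}

Part (a) allows $\Delta=1/\mathrm{poly}(d)$. It is tight up to a polynomial, if we allow a correlational algorithm that does not use gradient steps to find the neurons.

\begin{theorem}[Polynomial time]\label{thm:poly}
There is an algorithm that learns every target with $\gamma^\star\ge\gamma$ to loss $\eps$, with probability at least $0.99$, in time $(d/\gamma)^{O(1)}$. The exponent depends only on $B$.
\end{theorem}

\subsection{Related Work}

\textbf{Gradient training beyond NTK.} \citet{oko} and \citet{ren} treat many nearly orthogonal neurons, for activations whose low-order Hermite coefficients vanish. For non-orthogonal ReLU targets, \citet{zgj} prove local convergence, \citet{zg} treat targets of small complexity, and \citet{llww} analyze two neurons. General mean-field guarantees need exponential width \citep{chizat}. We know of no earlier analysis of training a two-layer network that reaches inverse-polynomial loss on all nonnegative targets in quasi-polynomial time. We borrow layer-wise training with one large step from \citet{dls} and \citet{ba}. Re-initialization was used by \citet{wang} for tensor decomposition.

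\smallskip\noindent
\textbf{Algorithms for Gaussian inputs.} Tensor methods and designed losses learn targets whose directions, or their tensor powers, are linearly independent \citep{jsa,glm,atv}. Nonnegative targets were recently shown to be learnable in polynomial time by \citet{ddwz} and \citet{zheng}; see \citet{few} for few negative weights. From these two works we take the plan of finding a direction to constant accuracy and then zooming in. In \citet{ddwz} the first step contracts a moment of logarithmic order with a random vector, and it relies on positivity. We show that gradient steps on the squared loss can carry out both steps, and that positivity can be replaced by the margin. Theorem~\ref{thm:poly} follows their outline more closely, with the implicit moments of \citet{liuli} and \citet{dk}. It covers the nonnegative and the linearly independent cases at once.

\smallskip\noindent
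\textbf{Initial alignment and lower bounds.} \citet{malach} and \citet{achm} show, in different settings, that a weak correlation at initialization is necessary for noisy gradient descent. Theorem~\ref{thm:main} is a converse for two-layer targets. Theorem~\ref{thm:lb} uses the standard averaging over rotations \citep{ab,gmmm}, and we claim no novelty for its method. Algorithms that are not correlational can evade such bounds \citep{ckm}.

\smallskip\noindent
\textbf{Organization.} Section~\ref{sec:prelim} relates the margin to polynomials. Sections~\ref{sec:inf} and~\ref{sec:fin} outline the infinite-width and finite-width cases, whose proofs are in Appendices~\ref{app:inf} and~\ref{app:fin}. Appendices~\ref{app:lb} and~\ref{app:poly} prove Theorems~\ref{thm:lb} and~\ref{thm:poly}.

\section{Preliminaries}\label{sec:prelim}

For $u,w\in\Sp$ we have $\ip{\phi_w}{\sigma_u}=\ip{\phi_w}{\phi_u}=K(u\cdot w)$, where
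\begin{equation}\label{eq:K}
K(t)=\frac{t\arcsin t+\sqrt{1-t^2}}{2\pi}=\sum_{j\text{ even}}\kappa_jt^j,\qquad (1-t^2)K''=K-tK' .
\end{equation}
The coefficients sum to $1/4$ and satisfy $\kappa_j=\Omega((j+1)^{-3})$.

\paragraph{Spherical harmonics.} Consider the unit sphere of $\R^n$ with its uniform probability measure, for large $n$. Let $t$ be one coordinate, and let $F_l$ be the degree-$l$ harmonic component of a function $F$. Degree-$l$ harmonics form a space of dimension $D_l$, on which the Laplacian equals $-l(l+n-2)$. Let $G_l$ be the Gegenbauer polynomial with $G_l(1)=1$. We use these standard facts \citep{ah,beckner}.
\begin{enumerate}
\item[(H1)] Convolution with $g(v\cdot v')$ multiplies degree $l$ by $\E[g(t)G_l(t)]$. Also $\E G_l(t)^2=1/D_l$, $\|F_l\|_\infty\le\sqrt{D_l}\|F_l\|_2$, and $\frac{l+n-2}{l+1}\le D_{l+1}/D_l\le n$.
\item[(H2)] The monomial $t^j$ is a convex combination of the $G_l$, with weights $D_l\E[t^jG_l(t)]$.
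\item[(H3)] The orthonormal polynomials $P_j=\sqrt{D_j}G_j$ satisfy
\[ tP_j=\beta_{j+1}P_{j+1}+\beta_jP_{j-1},\qquad \beta_j^2=\frac{j(j+n-3)}{(2j+n-2)(2j+n-4)}\le\frac jn .\]
Hence the roots of $G_l$ have modulus at most $2\sqrt{l/n}$. For $l\le3n^{1/3}$, its leading coefficient $\prod_{i<l}\frac{n-2+2i}{n-2+i}$ is at most $2$. In this range $D_l\E[t^lG_l]\ge1/2$, and $G_l\ge-2^{-l}$ if $l$ is even.
\item[(H4)] A polynomial $F$ of degree at most $l$ satisfies $\|F\|_4\le3^{l/2}\|F\|_2$.
\item[(H5)] Fix a pole $\xi$ and write $v=t\xi+\sqrt{1-t^2}\,z$. A degree-$l$ harmonic is an orthogonal sum of terms $(1-t^2)^{p/2}P^{[p]}_{l-p}(t)Z(z)$ with $0\le p\le l$. Here $Z$ is a harmonic of degree $p$, and $P^{[p]}_j$ is $P_j$ for dimension $n+2p$. Such a term has squared norm $\E(1-t^2)^p\cdot\|Z\|_2^2$. We call $p$ its \emph{transverse degree}.
\end{enumerate}
On $\Sp$ write $K=\sum_l\hat\kappa_lG_l$. The $\hat\kappa_l$ are nonnegative and sum to $1/4$, and $\hat\kappa_l\ge\kappa_l/2$ for even $l\le3d^{1/3}$.

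\paragraph{Notation.} Put $\Gamma=d/\gamma$, $\eps'=\eps/10$ and $\ell=2\lceil2\log(1/\gamma)/\log d\rceil$. Then $\ell\le\min(d^{1/4},\log\Gamma)$, $d^\ell\le\Gamma^4$, and $D_\ell\ge d^{\ell/2}\ge\gamma^{-2}$. Neuron $i$ is \emph{heavy} if $|a_i|\ge\eps'/k$. We write $\angle(u,w)=\arccos|u\cdot w|$. Constants in $O(\cdot)$ depend only on $B$. We choose $C_0$, then $C_1$, and then $d$ large.

\begin{lemma}[Margin and polynomials]\label{lem:margin}
If $\gamma^\star\ge\gamma$, there is a form $Q$ of degree $\ell$ with $|Q|\le1$ on $\Sp$ and $s_iQ(w_i)\ge\gamma/2$ for all $i$. Its coefficients have absolute sum $\Gamma^{O(1)}$. Conversely, if an even polynomial $Q$ of degree $2\le j\le d^{1/3}$ satisfies $|Q|\le1$ on $\Sp$ and $s_iQ(w_i)\ge\beta$ for all $i$, then $\gamma^\star=\Omega(\beta j^{-3}d^{-j})$.
\end{lemma}
\begin{proof}
By the minimax theorem, $\gamma^\star=\max_{\|q\|_2\le1}\min_is_i(K*q)(w_i)$. By (H1), the degree-$l$ part of $K*q$ is at most $\hat\kappa_l/\sqrt{D_l}$ in absolute value. Truncating at degree $\ell$ therefore changes $K*q$ by at most $\gamma/4$. The truncation is even and bounded by one, so it agrees on $\Sp$ with a form of degree $\ell$. By polarization, the $d^\ell$ entries of its symmetric tensor are at most $e^\ell$. For the converse, write $Q=K*q$ with $\|q\|_2\le\max D_l/\hat\kappa_l$, the maximum being over even $l\le j$.
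\end{proof}

Example 1 follows from $K\ge1/(2\pi)$. For Example 2, take $Q(u)=\varsigma^2\sum_is_i(y_i\cdot u^{\otimes j})^2$, where $(y_i)$ is the basis dual to $(w_i^{\otimes j})$ in their span. For random directions and a large constant $j$, diagonal dominance gives $\varsigma\ge1/2$ with high probability. For Example 3, take $Q(u)=\frac1k\sum_is_i(w_i\cdot u)^j$ with the least even $j\ge\log(2k)/\Delta$.

\section{Overview of the Infinite-Width Case}\label{sec:inf}

Fix one epoch, with center $c$. Let $S$ be the unit sphere of $c^\perp$ and $n=d-1$. From here until the end of Appendix~\ref{app:inf}, $D_l$ and $G_l$ refer to $S$. Put $u(\theta,v)=c\cos\theta+v\sin\theta$.

An infinitely wide network with output weights $b\in L^2(S)$ computes $\Phi b=\E_v[b(v)\sigma_{u(\theta,v)}]$. Let $b^\star$ minimize $\|\fs-\Phi b\|^2+\lambda\|b\|_2^2$. The correlations with the residual before and after training are
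\[ U_\theta(v)=\ip{\fs}{\sigma_{u(\theta,v)}},\qquad V(v)=\ip{\fs-\Phi b^\star}{\sigma_{u(\theta,v)}}=\lambda b^\star(v). \]
The negative hidden-layer gradient at $v$ is thus $g(v)=\lambda^{-1}V(v)\nabla V(v)$.

Assume $\gamma^\star\ge\gamma$. Fix a heavy neuron $i$ with $r=\angle(c,w_i)\ge\eps'$, and write $\pm w_i=u(r,\xi)$. Let $I=[r-r/d,r]$.

\begin{theorem}[Infinite-width case]\label{thm:inf}
With probability $e^{-O(L)}$ over $\theta$, $\lambda$ and a uniform $v\in S$,
\[ \theta\in I,\qquad |g(v)|\ge e^{-O(L)},\qquad \big|g(v)/|g(v)|-\xi\big|\le1/20 .\]
\end{theorem}

\subsection{The Signal at Initialization}

Let $\Pi_{J,p}$ project onto harmonics of degree $J$ whose transverse degree about $\xi$ is at most $p$. When $p\ll J$, these harmonics are concentrated near $\pm\xi$.

\begin{lemma}[Signal]\label{lem:signal}
There is $J\in[L-\ell,L+\ell]$ such that, with probability $\Gamma^{-O(1)}$ over $\theta$, we have $\theta\in I$ and $D_J\|\Pi_{J,\ell}U_\theta\|_2^2\ge\Gamma^{-O(1)}$.
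\end{lemma}

For a nonnegative target, neuron $i$ produces this signal and the others cannot cancel it. For a signed target we use a differential operator that multiplies each $a_j$ by $Q(w_j)$, and so makes every weight nonnegative. The operator is local and shifts degrees by at most $\ell$. It appears only in the analysis.

\subsection{The Hidden-Layer Step}

After the output layer is trained with $\lambda\approx1/D_J$, every degree of $V$ has norm $O(D_J^{-1/2})$, while the signal survives. The next lemma needs nothing more. In particular, it uses no structure of the rest of the target.

\begin{lemma}[Alignment]\label{lem:align}
There are absolute constants $\delta,C>0$ such that the following holds for large $n$ and $\log n\le J\le n^{1/3}$. Let $F\in C^1(S)$ satisfy
\[ \|F_l\|_2\le\min\{1,\sqrt{D_J/D_l}\}\ \text{ for all }l,\qquad \|\Pi_{J,\delta J}F\|_2\ge e^{-\delta J}. \]
With probability at least $e^{-CJ}$ over $v$, the vector $F(v)\nabla F(v)$ has norm at least $e^{-CJ}$, and its direction is within $1/20$ of $\xi$.
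\end{lemma}

The successful neurons are those for which $\xi\cdot v$ is a large multiple of $\sqrt{J/n}$. They play the role of the lottery winners of \citet{lmz}. At these points, each unit of transverse degree shrinks a harmonic by a constant factor.

\section{Overview of the Finite-Width Case}\label{sec:fin}

Step (b) solves a strongly convex problem, so its errors do not accumulate. The data enter through one uniform convergence event, which lets all epochs use the same samples.

\begin{lemma}[Finite width and samples]\label{lem:fin}
There is an event $\mathcal E$ for the data, of probability $1-O(d^{-3/2})$, on which the following holds for every $c,\theta,\lambda$. With probability at least $1-d^{-L}$ over $v_1,\dots,v_m$, the gradient in step (c) satisfies $|m\nabla_{v_1}\hL+g(v_1)|\le d^{-L}$.
\end{lemma}

Thus each epoch halves $\angle(c,w_i)$ with probability $e^{-O(L)}$. A run of $O(\log d)$ successes brings the center within $\eps'$ of $\pm w_i$, and such a run occurs within $d^{O(L)}$ epochs. Stage 2 is then a convex regression whose features contain a good approximation of the target.

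\section{Conclusions and Discussions}

Fix the directions and signs of a two-layer ReLU network, with opposite signs an inverse-polynomial angle apart, and let the magnitudes and the rotation vary. One number, the margin, determines the correlational complexity of this family up to a polynomial. Gradient training attains it up to a factor $\log d$ in the exponent.

Two limitations remain. First, Algorithm~1 is not plain gradient descent. It trains the layers in turn, takes large hidden-layer steps, and restarts. We do not know whether one uninterrupted run has the same guarantee. Second, its running time is quasi-polynomial. We do not know whether the gap to Theorem~\ref{thm:poly} is inherent to training two-layer networks.

\appendix

\section{Proof of the Infinite-Width Case}\label{app:inf}

We first derive Theorem~\ref{thm:inf} from the two lemmas, and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
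The operator $\Phi^*\Phi$ is a convolution on $S$ with trace $1/2$. Its eigenvalue in degree $l$ therefore satisfies $0\le\mu_l\le1/(2D_l)$. Since $U_\theta=\Phi^*\fs$ and $\|\fs\|\le2$,
\begin{equation}\label{eq:filter}
\|(U_\theta)_l\|_2\le2\sqrt{\mu_l}\le\sqrt{2/D_l},\qquad V_l=\frac{\lambda}{\lambda+\mu_l}(U_\theta)_l .
\end{equation}
Hence $\|V_l\|_2\le\min\{\sqrt\lambda,\sqrt{2/D_l}\}$.

Take $J$ and $\theta$ as in Lemma~\ref{lem:signal}. Since $D_J\le d^{2L}$, we have $\lambda\in[1/D_J,2/D_J]$ with probability $\Omega(1/(L\log d))$. In this case $\lambda/(\lambda+\mu_J)\ge2/3$. So $F=\sqrt{D_J/2}\,V$ satisfies the upper bounds of Lemma~\ref{lem:align}, and $\|\Pi_{J,\ell}F\|_2\ge\Gamma^{-O(1)}$.

For large $C_0$ this norm exceeds $e^{-\delta J}$, and $\ell\le\delta J$. Also $\log n\le J\le n^{1/3}$ for large $d$. Lemma~\ref{lem:align} applies. Finally $g=\frac{2}{\lambda D_J}F\nabla F$, and the scalar lies in $[1,2]$.
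\end{proof}

\subsection{Proof of the Signal Lemma}

Let $U(u)=\sum_ja_jK(u\cdot w_j)$ on $\Sp$. It differs from $\ip{\fs}{\sigma_u}$ by a linear function, which affects only degrees $0$ and $1$ in $v$. So we may work with $U$. Since $K$ and $Q$ are even, we may flip the vectors $w_j$ so that $w_j=u(r_j,\xi_j)$ with $r_j\in[0,\pi/2]$. Note that $r\ge d^{-O(1)}$.

\paragraph{Step 1: making the weights nonnegative.}
Let $\Delta_\Sp$ be the Laplacian of $\Sp$. Fix $w\in\Sp$, and put $t=u\cdot w$ and $H=K^{(j)}$. Differentiating \eqref{eq:K} $j$ times gives $(1-t^2)H''=(2j-1)tH'+(j-1)^2H$. As a function of $u$, $H$ therefore satisfies
\[ \Delta_\Sp H=(j-1)^2H-(d-2j)tH',\qquad \nabla H=(w-tu)H' .\]
Define a vector of operators
\[ \mathcal D_j=\nabla+u\,\frac{(j-1)^2-\Delta_\Sp}{d-2j}.\]
This is a form of the Thomas operator of conformal geometry. The two identities give
\begin{equation}\label{eq:D}
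\mathcal D_jK^{(j)}(u\cdot w)=w\,K^{(j+1)}(u\cdot w).
\end{equation}
At distance $\varrho$ from $\pm w$, the function $H$ and its first two derivatives on $\Sp$ are $O_j(\varrho^{-2j-2})$. Since $2\ell+4<d$, identity \eqref{eq:D} also holds weakly against $C^2$ test functions for $j<\ell$.

Take $Q$ from Lemma~\ref{lem:margin}. Contracting $\mathcal D_{\ell-1}\cdots\mathcal D_0$ with the coefficients of $Q$ gives a scalar operator $\mathcal Q$ with
\begin{equation}\label{eq:QU}
\mathcal QU=\sum_ja_jQ(w_j)K^{(\ell)}(u\cdot w_j),\qquad \tfrac\gamma2|a_j|\le a_jQ(w_j)\le|a_j| .
\end{equation}

\paragraph{Step 2: a test function.}
Let $\chi(\theta)=(4y(1-y))^{2\ell+2}$ on $I$, where $y=(r-\theta)d/r$, and let $\chi=0$ elsewhere. Put
\[ \psi(u(\theta,v))=\chi(\theta)G_L(\xi\cdot v),\qquad \tilde\psi=\mathcal Q^*\psi .\]
Write $\E_I$ for the uniform average over the band $\{u:\theta\in I\}$. The density $\sin^{d-2}\theta$ varies by a factor at most $e$ on $I$, so $\E_I\chi=\Omega(1/\ell)$.

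We claim that $\tilde\psi$ is supported in the band, that for each $\theta$ it lies in the range of $\Pi=\sum_{|J-L|\le\ell}\Pi_{J,\ell}$, and that
\begin{equation}\label{eq:psi}
\E_I\tilde\psi^2\le\Gamma^{O(1)}/D_L .
\end{equation}

The $a$-th coordinate of $\nabla$ is the operator $\frac12(\Delta_\Sp u_a-u_a\Delta_\Sp+(d-1)u_a)$. So each coordinate of $\mathcal D_j^*$ is a combination of $u_a\Delta_\Sp$, $\Delta_\Sp u_a$ and $d\,u_a$ with bounded coefficients. These operators are local. We have
\[ \Delta_\Sp=\partial_\theta^2+(d-2)\cot\theta\,\partial_\theta+\sin^{-2}\theta\,\Delta_S ,\]
which preserves the degree and the transverse degree in $v$. Multiplication by $u_a$ changes each by at most one. This proves the first two claims.

For \eqref{eq:psi}, use the norms $\|h\|_{(s)}=\|(d^2-\Delta_\Sp)^sh\|_2$ with $s\le\ell$. Multiplication by $u_a$ moves each harmonic degree on $\Sp$ to the two adjacent ones. The eigenvalues of $d^2-\Delta_\Sp$ in adjacent degrees differ by a factor $1+O(1/d)$. So $u_a$ has operator norm $O(1)$ in each of these norms, and each coordinate of $\mathcal D_j^*$ has norm $O(1)$ from $\|\cdot\|_{(s+1)}$ to $\|\cdot\|_{(s)}$. Thus $\|\tilde\psi\|_2\le\Gamma^{O(1)}\|\psi\|_{(\ell)}$.

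On $I$, the derivatives of order $j\le2\ell$ of $\chi$, $\cot\theta$ and $\sin^{-2}\theta$ are at most $d^{O(j+1)}$, by the inequalities of Markov and Cauchy. Hence $|(d^2-\Delta_\Sp)^\ell\psi|\le d^{O(\ell)}|G_L(\xi\cdot v)|$ on the band. This gives \eqref{eq:psi}.

\paragraph{Step 3: the contribution of one neuron.}
For $\theta\in I$ and $r'\in[0,\pi/2]$, put $\alpha=\cos\theta\cos r'$ and $\beta=\sin\theta\sin r'$. Define
\[ \rho(\theta,r')=D_L\,\E[K^{(\ell)}(\alpha+\beta t)G_L(t)] ,\]
where $t$ is now a coordinate on $S$. We claim that
\begin{equation}\label{eq:rho}
0\le\rho(\theta,r')\le\Gamma^{O(1)},\qquad \rho(\theta,r)\ge d^{-O(1)} .
\end{equation}
Write $K^{(\ell)}(t)=\sum_{j\text{ even}}\kappa'_jt^j$, where $\kappa_{j+\ell}\le\kappa_j'\le(j+\ell)^\ell$. Since $\alpha,\beta\ge0$ and $\alpha+\beta\le1$, (H2) gives $0\le D_L\E[(\alpha+\beta t)^jG_L]\le1$. So $\rho\ge0$, and the terms with $j\le j_0:=d+(8L/\sin^2\theta)^2$ contribute at most $d^{O(\ell)}$.

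For $j>j_0$, use $(\alpha+\beta t)^2\le1-(1-t^2)\sin^2\theta$ and $e^{-x}\le(4L/x)^{4L}$. They give
\[ \E|\alpha+\beta t|^j\le\Big(\frac{8L}{j\sin^2\theta}\Big)^{4L}\E(1-t^2)^{-4L}\le2j^{-2L},\]
because $\E(1-t^2)^{-4L}=\prod_{a=1}^{4L}\frac{n-2a}{n-2a-1}\le2$. Since $D_L\le d^L$ and $\ell\le L/10$, these terms contribute at most one. This proves the upper bound.

Now take $r'=r$ and $q=\beta/(\alpha+\beta)\ge r^2/4$. Keeping only the coefficient of $t^L$ and using (H3),
\[ \rho(\theta,r)\ge\frac12\sum_{j\ge L,\ j\text{ even}}\kappa'_j(\alpha+\beta)^j\binom jL(1-q)^{j-L}q^{L}.\]
The numbers $\binom jL(1-q)^{j-L}q^{L+1}$, for $j\ge L$, form a negative binomial distribution with mean at most $(L+1)/q$. Their alternating sum is $(q/(2-q))^{L+1}\ge0$, so the even $j$ have mass at least $1/2$. By Markov's inequality, the even $j\le4(L+1)/q$ have mass at least $1/4$. For these $j$ we have $\kappa'_j\ge d^{-O(1)}$ and $(\alpha+\beta)^j=\cos^j(r-\theta)\ge1/2$. This proves \eqref{eq:rho}.

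\paragraph{Step 4: conclusion.}
By \eqref{eq:QU} and (H1),
\[ D_L\,\E_I[U\tilde\psi]=\sum_ja_jQ(w_j)\,G_L(\xi\cdot\xi_j)\,\E_I[\chi(\theta)\rho(\theta,r_j)] .\]
The term $j=i$ is at least $\Gamma^{-O(1)}$. By (H3) and \eqref{eq:rho}, the others sum to at least $-2^{-L}\Gamma^{O(1)}$. For large $C_0$ the total is therefore at least $\Gamma^{-O(1)}$.

By Step 2 and the Cauchy--Schwarz inequality, $D_L\E_I\|\Pi U_\theta\|_2^2\ge\Gamma^{-O(1)}$. We have $D_J\ge d^{-\ell}D_L$ for $|J-L|\le\ell$. So for some such $J$, the quantity $D_J\|\Pi_{J,\ell}U_\theta\|_2^2$ has average at least $\Gamma^{-O(1)}$ over the band. By \eqref{eq:filter} it never exceeds $2$. Hence it is at least $\Gamma^{-O(1)}$ on a $\Gamma^{-O(1)}$ fraction of $I$. Since $I$ has length at least $d^{-O(1)}$, Lemma~\ref{lem:signal} follows. \qed

\subsection{Proof of the Alignment Lemma}

Here $C$ denotes absolute constants that do not depend on $\delta$. We choose $\delta$ small and then $n$ large.

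\paragraph{Step 1: truncation.}
By (H1), $D_J/D_{2J}\le(2n^{-2/3})^J$, and $D_{2J}/D_l\le((2J+4)/(l+1))^4$ for $l>2J$. Hence
\[ \sum_{l>2J}\big(1+l(l+n-2)\big)\|F_l\|_2^2\le n^{-J/2}. \]
Removing the degrees above $2J$ therefore changes $F\nabla F$ by at most $e^{CJ}n^{-J/4}$ in $L^1$. The change is at most $n^{-J/10}$ outside an event of probability $n^{-J/10}$. Both quantities are negligible next to $e^{-CJ}$. So we may assume that $F$ has degree at most $2J$, and prove the lemma with $1/25$ in place of $1/20$.

\paragraph{Step 2: high transverse degrees are small.}
By (H5), with $t=\xi\cdot v$,
\[ F=\sum_p(1-t^2)^{p/2}\sum_{j\le2J-p}P_j^{[p]}(t)Z_{j,p}(z),\qquad \|Z_{j,p}\|_2\le2n^{-(j+p-J)_+/4}. \]
We used $\E(1-t^2)^p\ge1/2$, and $D_{l+1}/D_l\ge\sqrt n$ for $l\le2J$. Let $A_p(t)$ be the $L^2(z)$ norm of the $p$-th summand. Then $A(t)^2:=\sum_pA_p(t)^2=\E_zF^2$.

Put $t_0=64\sqrt{J/n}$ and $\Omega=\{t\in\mathbb C:t_0/4\le|t|\le4t_0\}$. For $j,p\le2J+1$, the coefficients in (H3) for dimension $n+2p$ are $\beta_j=\sqrt{j/n}\,(1+O(J/n))$. The ratios $R_j=P_j^{[p]}/P_{j-1}^{[p]}$ obey
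\[ R_1=t/\beta_1,\qquad R_j=(t-\beta_{j-1}/R_{j-1})/\beta_j .\]
By induction $|\beta_{j-1}/R_{j-1}|\le|t|/50$ on $\Omega$, and so
\begin{equation}\label{eq:ratio}
|R_j|\ge8\quad(1\le j\le2J),\qquad |R_j|\le C\quad(J/2\le j\le2J).
\end{equation}
The same recursion contracts relative errors. Changing $p$ thus changes each $R_j$ by a factor $1+O(J/n)$. Since $J^2=o(n)$, the values $|P_j^{[p]}|$ and $|P_j|$ agree within a factor $2$ on $\Omega$.

For positive $t\in\Omega$ and $l=j+p$, \eqref{eq:ratio} gives $P_j\le8^{-p}P_l$ and $n^{-(l-J)_+/4}P_l\le8^{-|l-J|}P_J$. Summing over $j$,
\begin{equation}\label{eq:upper}
A_p(t)\le6\cdot8^{-p}P_J(t),\qquad A(t)\le7P_J(t).
\end{equation}

\paragraph{Step 3: the signal is not cancelled.}
We claim that some $t_1\in[t_0,2t_0]$ satisfies
\begin{equation}\label{eq:lower}
A(t_1)\ge e^{-C\delta J}P_J(t_1).
\end{equation}
By assumption, some $p\le\delta J$ has $\|Z_{J-p,p}\|_2\ge e^{-2\delta J}$. Let $Z$ be $Z_{J-p,p}$ scaled to unit norm, and put
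\[ f(t)=\sum_jP_j^{[p]}(t)\,\E_z[Z_{j,p}Z],\qquad P=P_{J-p}^{[p]},\qquad h=f/P .\]
By \eqref{eq:ratio}, $h$ is holomorphic on $\Omega$ and $|h|\le2\sum_l8^{-|l-J|}\le3$.

Let $(\tau_a,\omega_a)$ be the nodes and weights of the $(2J+1)$-point Gauss quadrature for the measure of the $P_j^{[p]}$. It is exact up to degree $4J+1$, and $|\tau_a|\le t_0/2$ by (H3). Since $P$ is orthogonal to lower degrees,
\[ \sum_a\frac{\omega_aP(\tau_a)}{t-\tau_a}=\frac1{P(t)}\sum_a\frac{\omega_aP(\tau_a)^2}{t-\tau_a}.\]
Cauchy's formula and $\sum_a\omega_aP(\tau_a)^2=1$ now give
\[ e^{-2\delta J}\le\sum_a\omega_af(\tau_a)P(\tau_a)=\frac1{2\pi\mathrm i}\oint_{|t|=t_0}h(t)\sum_a\frac{\omega_aP(\tau_a)^2}{t-\tau_a}\,dt\le2\max_{|t|=t_0}|h| .\]

Remove the segment $[t_0,2t_0]$ from $\Omega$. Seen from the circle $|t|=t_0$, the segment has harmonic measure at least some $\omega>0$. By scaling, $\omega$ is an absolute constant. Since $\log|h/3|$ is subharmonic and nonpositive,
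\[ \max_{|t|=t_0}|h/3|\le\Big(\max_{[t_0,2t_0]}|h/3|\Big)^{\omega}. \]
So $|h(t_1)|\ge e^{-C\delta J}$ for some $t_1$ in the segment. Finally $A(t_1)\ge|f(t_1)|/2$, and $P(t_1)\ge C^{-p}P_J(t_1)/2$ by \eqref{eq:ratio}. This proves \eqref{eq:lower}.

\paragraph{Step 4: growth toward the pole.}
The roots of $P_J$ are symmetric, so $P_J(t)/t^J$ increases beyond the largest root. Let $M(t)=A(t)/t^{J/2}$. By \eqref{eq:upper} and \eqref{eq:lower},
\[ M(t_1/2)\le7\cdot2^{-J/2}e^{C\delta J}M(t_1)<M(t_1)/2 .\]
Hence the set $\mathcal T=\{t\in[t_1/2,t_1]:M(t)\ge M(t_1)/2,\ M'(t)\ge0\}$ satisfies
\begin{equation}\label{eq:log2}
\int_{\mathcal T}(\log M)'\,dt\ge\log2 .
\end{equation}
For $t\in\mathcal T$ we have $A(t)\ge\frac12e^{-C\delta J}P_J(t)\ge1$, where the last step uses $P_J\ge8^J$.

Split the sum over $p$ at a large multiple of $\delta J$, and apply \eqref{eq:upper} to the tail. This gives $\sum_ppA_p^2\le C\delta JA^2$ on $\mathcal T$. Therefore
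\[ \E_z|\nabla_zF|^2=\sum_pp(p+n-3)A_p^2\le C\delta nJA^2 .\]
On the other hand,
\[ \E_z[F\partial_tF]=AA'=A^2\Big(\frac J{2t}+(\log M)'\Big),\qquad \frac J{2t}\ge\frac{\sqrt{nJ}}{256}. \]
Define $X=(F\partial_tF-100|F||\nabla_zF|)\mathbf 1\{t\in\mathcal T\}$. For small $\delta$, the last two displays and the Cauchy--Schwarz inequality give $\E_zX\ge(\log M)'$ on $\mathcal T$. The density of $t$ is at least $e^{-CJ}$ there. So $\E X\ge e^{-CJ}$ by \eqref{eq:log2}.

Apply (H4) to $F$ and to the coordinates of $\nabla F$, and recall that $n\le e^J$. This gives $\E X^2\le C\|F\|_4^2\|\nabla F\|_4^2\le e^{CJ}$. By the Cauchy--Schwarz inequality,
\[ \Pr[X\ge\E X/2]\ge\frac{(\E X)^2}{4\E X^2}\ge e^{-CJ}. \]
On this event, the component of $F\nabla F$ along $\xi$ is $(1-t^2)F\partial_tF\ge e^{-CJ}$. Its component orthogonal to $\xi$ has norm at most $tF\partial_tF+2|F||\nabla_zF|\le(t+1/50)F\partial_tF$. Since $t=o(1)$, the direction of $F\nabla F$ is within $1/25$ of $\xi$. \qed

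\section{Proof of the Finite-Width Case}\label{app:fin}

Let $\widehat\E$ be the average over the data. For a network $f$ define
\[ G_f(u)=\E[(\fs-f)\mathbf 1\{u\cdot x>0\}x],\qquad \widehat G_f(u)=\widehat\E[(y-f)\mathbf 1\{u\cdot x>0\}x]. \]
Note that $|G_f(u)-G_{f'}(u)|\le\|f-f'\|$.

Intersections of two halfspaces have VC dimension $O(d)$. For such sets $T$ and any square-integrable $h$, we have $\E\sup_T|(\widehat\E-\E)h\mathbf 1_T|=O(\|h\|\sqrt{d/N})$ \citep[Theorem 2.14.1]{vw}. Apply this with $h=x_ax_b$, and with $h$ equal to $x_a$ times the noise. Sum over $a,b$ and use Markov's inequality. We obtain an event $\mathcal E$ of probability $1-O(d^{-3/2})$ on which $\widehat\E\sigma_u^2\le3/4$ for all $u\in\Sp$, and
\begin{equation}\label{eq:unif}
|\widehat G_f(u)-G_f(u)|\le\Big(4+\sum_j|\alpha_j|\Big)\frac{d^4}{m^2}\qquad\text{for all }f=\sum_j\alpha_j\sigma_{u_j}\text{ and }u,u_j\in\Sp .
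\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fin}]
Take $C_1\ge100$, and note that $\lambda\ge d^{-2L}/2$. Put $\zeta=m^{-1/4}$ and $f_\infty=\Phi b^\star$. Since $\|\fs-f_\infty\|\le2$, we have $|b^\star|\le2/\lambda$ and $|G_{f_\infty}|\le2$.

Let $f_b$ be the finite network with output weights $b$, and let $\bar b_j=b^\star(v_j)$. By Chebyshev's inequality, $\|f_{\bar b}-f_\infty\|\le\zeta$ except with probability $4\lambda^{-2}m^{-1/2}\le d^{-L}$.

Multiply the objective of step (b) by $m$. Its $j$-th partial derivative is then $\lambda b_j-u_j\cdot\widehat G_{f_b}(u_j)$, and its Hessian has eigenvalues in $[\lambda,2]$. By \eqref{eq:unif}, each partial derivative at $\bar b$ is at most $2\zeta$ in absolute value. So the minimizer $\hat b$ satisfies $|\hat b-\bar b|/\sqrt m\le2\zeta/\lambda$. It follows that
\[ |\widehat G_{f_{\hat b}}(u_1)-G_{f_\infty}(u_1)|=O(\zeta/\lambda). \]
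The stationarity equation for $\hat b_1$ then gives $|\hat b_1-b^\star(v_1)|=O(\zeta/\lambda^2)$.

Gradient descent shrinks the distance to $\hat b$ by $(1-\lambda/2)^m\le e^{-\sqrt m}$, so its last iterate obeys the same two bounds. Now $-m\nabla_{v_1}\hL$ is the projection of $b_1\widehat G_{f_b}(u_1)\sin\theta$ onto $\{c,v_1\}^\perp$. The vector $g(v_1)$ is the same projection of $b^\star(v_1)G_{f_\infty}(u_1)\sin\theta$. They differ by $O(\zeta/\lambda^2)\le d^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix data in $\mathcal E$.

\emph{Stage 1.} Let $i$ be heavy and $r=\angle(c_{t-1},w_i)\ge\eps'$. For large $d$, the quantity $d^{-L}$ is negligible next to $e^{-O(L)}$. So the events of Theorem~\ref{thm:inf} and Lemma~\ref{lem:fin} hold together with probability $e^{-O(L)}$, conditionally on the past. In that case the updated $v_1$ is within $1/10$ of $\xi$. Then $c_t$ is within distance $r/d+r/10$ of $\pm w_i$, and so $\angle(c_t,w_i)\le r/2$.

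Divide the epochs into blocks of length $\lceil\log_2(2/\eps')\rceil=O(\log d)$. Conditionally on the past, each block starts at or reaches a center with $\angle(c,w_i)\le\eps'$ with probability $d^{-O(L)}$. Take $C_1$ large. Then, except with probability $d^{-2}$, every heavy $i$ has such a center $c(i)$.

\emph{Stage 2.} Put $\lambda=\eps/20$. Give weight $a_i$ to the neuron $c(i)$ for each heavy $i$. The even part of this network is within $\eps'$ of the even part of $\fs$. The odd parts differ by a linear function of norm at most $2$, which the neurons $\pm e_a$ represent exactly. The resulting weights satisfy $|b|^2\le9$.

Hence the minimizer $\bar b$ of the regularized population loss satisfies
\[ \|f_{\bar b}-\fs\|^2+\lambda|\bar b|^2\le\eps'^2+9\lambda\le\eps/2 .\]
In particular $|\bar b|^2\le10$. There are at most $2m$ neurons. By \eqref{eq:unif}, the gradient of the empirical objective at $\bar b$ has norm $O(d^4/m)$. The Hessian of that objective has eigenvalues in $[\lambda,2m]$. So the last iterate $b$ satisfies $|b-\bar b|=O(d^4/(\eps m))$, and $\|f_b-f_{\bar b}\|=O(d^4/(\eps\sqrt m))\le\sqrt\eps/10$. Therefore $\|f_b-\fs\|^2\le\eps$.
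\end{proof}

\section{Proof of the Lower Bounds}\label{app:lb}

Here $D_l$ and $G_l$ refer to $\Sp$. By (H1), the closed span of the $\phi_u$ is an orthogonal sum, over even $l$, of inequivalent irreducible representations $\mathcal H_l$ of the orthogonal group. They have dimensions $D_l$, and the components satisfy $\ip{(\phi_u)_l}{(\phi_w)_l}=\hat\kappa_lG_l(u\cdot w)$. For $f$ in this span and any $h$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
\E_O\ip{f\circ O}{h}^2=\sum_l\frac{\|f_l\|^2\|h_l\|^2}{D_l},\qquad \E_u\ip f{\sigma_u}^2=\sum_l\frac{\hat\kappa_l\|f_l\|^2}{D_l}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(a) Let $\fs=\sum_i\pi_is_i\phi_{w_i}$ attain the margin. For $l\le\ell$, the second identity in \eqref{eq:schur} gives $\|\fs_l\|^2/D_l\le\gamma^2/\hat\kappa_l\le d\gamma^2$. For $l>\ell$, this ratio is at most $1/D_\ell\le\gamma^2$. So $\E_O\ip{\fs\circ O}h^2\le d\gamma^2$ whenever $\|h\|\le1$.

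Let $j$ be the least even integer that is at least $\log(2k)/\Delta$. By \eqref{eq:K},
\[ \|\fs\|^2\ge\kappa_j\sum_{a,b}\pi_a\pi_bs_as_b(w_a\cdot w_b)^j\ge\kappa_j\Big(\frac1k-(1-\Delta)^j\Big)\ge\frac{\kappa_j}{2k}=:2\eps_0 .\]
Let the oracle answer zero whenever it may. Fix the randomness of the algorithm, and let $f$ be its output when all answers are zero. By Markov's inequality, some answer is nonzero with probability at most $qd\gamma^2/\tau^2$. If $\|f-\fs\circ O\|^2\le\eps_0$, then $f\neq0$ and $\ip{\fs\circ O}{f/\|f\|}^2\ge\eps_0$. This has probability at most $d\gamma^2/\eps_0$.

(b) Let $l$ be the least even integer that is at least $d^{1/3}$. By (H3), $\|\fs_l\|^2\ge\hat\kappa_l(1/k-2^{-l})=\Omega(1/(kd))$. The predictor lies in a subspace that is independent of $O$ and has dimension at most $\exp(d^{1/3})\le D_l/2$. Project this subspace to $\mathcal H_l$. By \eqref{eq:schur}, the projection captures at most half of $\|\fs_l\|^2$ in expectation.
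\end{proof}

\section{Proof of the Polynomial-Time Bound}\label{app:poly}

We maintain a list of at most $k$ centers such that every heavy $w_i$ is within angle $r$ of one of them. We start from one center and $r=\pi/2$, and halve $r$ until $r\le\eps'$. Stage 2 then finishes the proof, since its analysis needs only $m\ge d^{O(1)}$.

Each round has four steps and takes time $\Gamma^{O(1)}$. Every expectation is estimated from fresh samples. Chebyshev's inequality makes all errors and failure probabilities as small as any fixed power of $1/\Gamma$.

\paragraph{Step 1: zooming in.}
For each center $c$, put $\theta=\min(r,1)$ and $T=I_d-(1-\theta)cc^\top$. The network $\fs(Tx)$ has directions $\omega_i=Tw_i/|Tw_i|$ and weights $b_i=a_i|Tw_i|$. With $Q$ from Lemma~\ref{lem:margin}, the form $\tilde Q=Q\circ T^{-1}$ has coefficient norm $\Gamma^{O(1)}$ and satisfies $b_i\tilde Q(\omega_i)\ge|a_i|\gamma/2$.

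Let $x'$ be an independent copy of $x$. For even $q\ge2$ and a unit tensor $Y$ of order $q$, the Hermite expansion of the ReLU gives
\[ \E\big[\fs(Tx)\,Y\cdot(x+\mathrm ix')^{\otimes q}\big]=(-1)^{q/2+1}\sqrt{q!\,\kappa_q}\,\sum_ib_i\,Y\cdot\omega_i^{\otimes q}. \]
The law of $Tx$ has density at most $1/\theta$ relative to that of $x$, and $\E|Y\cdot(x+\mathrm ix')^{\otimes q}|^2\le2^qq!$. By importance weighting and Gaussian hypercontractivity, the sum on the right has an unbiased estimator of variance $e^{O(q)}/\theta$. We will use $q=O(\log\Gamma)$.

\paragraph{Step 2: a small space of tensors.}
Let $H=\lceil C\log(2k)\rceil$ for a large absolute constant $C$. We construct spaces $S_j\subset(\R^d)^{\otimes j}$ of dimension at most $k$ for $j\le H$, starting from $S_0=\R$.

Given $S_{j-1}$, let $E=S_{j-1}\otimes\R^d$, and let $x_i$ be the projection of $\omega_i^{\otimes j}$ onto $E$. The matrix
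\[ M=\sum_ib_i\,x_i\,(x_i\otimes\omega_i^{\otimes\ell})^\top \]
has rank at most $k$. In orthonormal bases it has $\Gamma^{O(1)}$ entries, each of the form treated in Step 1. Estimate $M$ to operator norm $\zeta$, and let $S_j$ be the span of the top $k$ left singular vectors of the estimate.

For a unit $y\in E$ orthogonal to $S_j$, Weyl's inequality gives $|y^\top M|\le2\zeta$. Multiplying by $y\otimes\tilde Q$ yields
\[ \sum_ib_i\tilde Q(\omega_i)(x_i\cdot y)^2\le\zeta\,\Gamma^{O(1)} .\]
Every term is nonnegative. So each heavy $x_i$ is within $\sqrt\zeta\,\Gamma^{O(1)}$ of $S_j$. These errors add over $j$. For $\zeta=\Gamma^{-O(1)}$ small enough, each heavy $\omega_i^{\otimes H}$ is within $1/100$ of $S_H$.

We store each $S_j$ by its coordinates in $S_{j-1}\otimes\R^d$. Contractions with product vectors and partial traces then take polynomial time.

\paragraph{Step 3: extracting a direction.}
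We condition on one tensor factor at a time, as in the de Finetti argument of \citet{bh}. Let $P$ project onto $S_H$. Draw independent standard Gaussian vectors $z_1,\dots,z_H$, and put
\[ z=z_1\otimes\dots\otimes z_H,\qquad Z_j=\E[\,|Pz|^2\mid z_1,\dots,z_j]. \]
Then $Z_0\le k$ and $Z_j=Z_{j-1}\,z_j^\top\rho_jz_j$. Here $\rho_j$ is a positive semidefinite matrix of trace one, computable from $z_1,\dots,z_{j-1}$. We output the top eigenvector of each $\rho_j$.

Fix a heavy $\omega=\omega_i$. Let $W=\prod_j(z_j\cdot\omega)$, and let $\mathbb Q$ be the law with density $W^2$. With $e=\omega^{\otimes H}-P\omega^{\otimes H}$ we have $Z_H\ge(W-e\cdot z)^2$. Also $\mathbb Q[\,|e\cdot z|>|W|/2\,]\le4|e|^2$. So $Z_H\ge W^2/4$ with $\mathbb Q$-probability at least $0.99$.

For a standard Gaussian $z'$, let $\alpha_j=\E_{z'}[\,|z'\cdot\omega|(z'^\top\rho_jz')^{1/2}]\le1$. By successive conditioning,
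\[ \E_{\mathbb Q}\Big[\frac{\sqrt{Z_H/Z_0}}{|W|\prod_j\alpha_j}\Big]=1 .\]
By Markov's inequality, $\prod_j\alpha_j\ge1/(8\sqrt k)$ with $\mathbb Q$-probability at least $1/2$. On this event some $j$ has $1-\alpha_j\le\log(8\sqrt k)/H$. The Cauchy--Schwarz inequality gives
\[ 2(1-\omega^\top\rho_j\omega)=\E_{z'}\big[(z'\cdot\omega)^2\big((z'\cdot\omega)^2-z'^\top\rho_jz'\big)\big]=O\big(\sqrt{1-\alpha_j}\big). \]
For large $C$, the top eigenvector $\hat\omega$ of $\rho_j$ is therefore within $\eta=1/500$ of $\pm\omega$. Since $\E W^4=3^H$, this event has probability at least $3^{-H}/4=(2k)^{-O(1)}$ under the Gaussian law. With $\Gamma^{O(1)}$ repetitions we find such a vector for every heavy neuron.

Add the direction of each $T^{-1}\hat\omega$ to a list of candidates. Suppose $\angle(c,w_i)\le r$, so that $|Tw_i|\le2\theta$. Then $\pm|Tw_i|T^{-1}\hat\omega=w_i+\beta c+y$ with $|\beta|\le2\eta$ and $|y|\le2\theta\eta$. This candidate is within angle $5\eta r=r/100$ of $w_i$.

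\paragraph{Step 4: pruning.}
For a candidate $u$ and an even $j$, let $\Psi(u)=\big|\sum_ia_i(u\cdot w_i)^jw_i^{\otimes\ell}\big|$. If $u$ is within angle $r/100$ of a heavy neuron, contracting with $Q$ gives $\Psi(u)\ge\Gamma^{-O(1)}e^{-jr^2/10^4}$. If $u$ has angle at least $r/8$ to every neuron, then $\Psi(u)\le e^{-jr^2/128}$. For a suitable $j=O(r^{-2}\log\Gamma)$, a threshold separates the two cases with a gap of $\Gamma^{-O(1)}$.

To estimate $\Psi(u)$, use an orthonormal basis that contains $u$. Each entry of the tensor is $\ip{\fs}{h}$ times a known factor of size at most $\kappa_{j+\ell}^{-1/2}$, where $h$ is a normalized product Hermite polynomial of degree $j+\ell$. Since $\E[|x|^2h^2]=d+2(j+\ell)$, the estimator has variance $\Gamma^{O(1)}$.

Among the candidates that pass the threshold, keep a maximal subset with pairwise angles above $r/4$. Each is within $r/8$ of a different neuron, so at most $k$ remain. Every heavy neuron is within $r/4+r/100\le r/2$ of one of them. This completes the round and the proof of Theorem~\ref{thm:poly}. \qed

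\end{document}
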